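\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}

\title{Safe Screening for $\ell_0$--$\ell_2$ Logistic Regression without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse logistic regression, safe screening uses a convex relaxation to decide
in advance which features an optimal model must omit or include. Deza and
Atamt\"urk derived such rules for the $\ell_0$--$\ell_2$ regularized and
cardinality-constrained problems from a Fenchel dual. We give a shorter proof
with no dual problem. The tangent plane of the objective at the relaxed optimum
lies between the relaxation value and the objective. Each rule follows by
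evaluating this plane after adding, dropping or swapping one feature of an
optimal integer solution. The proof applies to every differentiable convex loss
and needs no assumption on ties. We also restore a factor $1/m$ missing from the
original statements, and show by example that it is necessary.
\end{abstract}

\section{Introduction}

Logistic regression fits a linear classifier to labeled data. Let
$A\in\R^{m\times n}$ have one row $A_i$ for each observation and one column
$A^j$ for each feature, and let $y\in\{-1,1\}^m$ hold the labels. The fit of a
coefficient vector $x\in\R^n$ is measured by the differentiable convex function
\[
 \Ls(x)=\frac1m\sum_{i=1}^m\log\bigl(1+\exp(-y_iA_ix)\bigr).
\]
For $\gamma>0$, $\mu\ge0$ and an integer $k\in[n]=\{1,\dots,n\}$, two standard
models for finding a classifier with few features are
\begin{align}
 &\min_{x\in\R^n}\ \Ls(x)+\frac1\gamma\|x\|_2^2+\mu\|x\|_0, \tag{REG}\\
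 &\min_{x\in\R^n}\ \Ls(x)+\frac1\gamma\|x\|_2^2
   \quad\text{s.t.}\quad \|x\|_0\le k. \tag{CARD}
\end{align}

A safe screening rule settles the status of a feature without losing any optimal
solution. Such rules go back to \citet{elghaoui} for the lasso. \citet{ag}
obtain them for least squares with $\ell_0$--$\ell_2$ regularization, and
\citet{da} for (REG) and (CARD). Both derivations have four steps. They compute
the conjugate of the perspective function $x^2/z$, argue that the resulting
max--min problem has no duality gap, recover an optimal dual solution from the
primal one, and solve the inner minimization with and without a fixed indicator.
The same dual underlies later work on Poisson regression \citep{ki}, screening
cuts \citep{tw} and portfolio selection \citep{wada}. For penalized problems
with a general convex loss, \citet{guyard} use the Fenchel--Rockafellar dual.
Their tests need only weak duality, but expressing them through the optimal
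value of the relaxation, as in the rules below, again takes strong duality and
the relation between primal and dual optima.

In this paper, we prove the rules of \citet{da} with one tangent plane and one
completed square in place of those four steps. The earlier proofs start from a
solution of the dual's inner problem and bound the cost of forcing an indicator
to change. We start from an optimal \emph{integer} solution and show that, if it
violated a rule, changing at most two features would push the tangent plane
below its minimum. We therefore need neither a formula for the relaxation value
nor any description of the fractional solution.

The ingredients are classical. Tangent lower bounds are used by \citet{fw} and
in outer approximation \citep{dg}, and add, drop and swap moves are standard in
local search for sparse regression \citep[e.g.,][]{hm}. The rules themselves are
a form of reduced-cost fixing. Closest in spirit to our argument is the
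gradient-based fixing of \citet{hendrych} for smooth convex mixed-integer
problems. One could also reach the rules along that route, by first minimizing
over $x$ and differentiating the resulting function of the indicators, which
\citet{bpv} do through duality. Moving each coefficient together with its
indicator makes that step unnecessary.

\medskip\noindent\textbf{Outline}\quad
Section~\ref{sec:conic} recalls the formulations. Section~\ref{sec:screen}
states and proves the rules. Section~\ref{sec:ex}, which the proofs do not use,
gives two examples on normalization, and Section~\ref{sec:conc} concludes.

\section{Conic Reformulations}\label{sec:conic}

We use the formulations of \citet{da}, which rest on the perspective
reformulation \citep{fg,aag}. Feature $j$ is \emph{selected} when its indicator
$z_j$ equals one. With $0/0=0$, the mixed-integer forms of (REG) and (CARD) are
\begin{align}
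 \eta_R&=\min\Bigl\{\Ls(x)+\frac1\gamma\sum_{j=1}^n\frac{x_j^2}{z_j}
   +\mu\sum_{j=1}^nz_j \;:\; (x,z)\in X\Bigr\},\label{eq:mipr}\\
 \eta_C&=\min\Bigl\{\Ls(x)+\frac1\gamma\sum_{j=1}^n\frac{x_j^2}{z_j}
   \;:\; (x,z)\in X,\ \sum_{j=1}^nz_j\le k\Bigr\},\label{eq:mipc}
\end{align}
where $X=\{(x,z)\in\R^n\times\{0,1\}^n: x_j(1-z_j)=0,\ j\in[n]\}$.

For the relaxations, write $w=(x,t,z)\in\R^{3n}$ and let
\begin{align*}
 F(w)&=\Ls(x)+\frac1\gamma\sum_{j=1}^nt_j+\mu\sum_{j=1}^nz_j,\\
 W&=\bigl\{w\in\R^n\times\R_+^n\times[0,1]^n: x_j^2\le z_jt_j,\ j\in[n]\bigr\},
\end{align*}
with $\mu=0$ in the case of (CARD). The conic relaxations are
\begin{align}
 \eta_{CR}&=\min\{F(w): w\in W\},\label{eq:cr}\\
 \eta_{CC}&=\min\{F(w): w\in W,\ z_1+\dots+z_n\le k\}.\label{eq:cc}
\end{align}
The function $F$ is convex and differentiable on all of $\R^{3n}$. Both feasible
sets are convex, since the nonlinear constraints can be written as
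$\|(2x_j,\,t_j-z_j)\|_2\le t_j+z_j$.

We identify $(x,z)\in X$ with the point $w\in W$ given by $t_j=x_j^2$; its
objective value is $F(w)$. The triple $(x_j,t_j,z_j)$ then has the form
$(u,u^2,1)$ if feature $j$ is selected, and is $(0,0,0)$ otherwise.

\section{Safe Screening Rules}\label{sec:screen}

We state the two results of \citet{da} and then derive them. Given an optimal
solution $w^*=(x^*,t^*,z^*)$ of the relevant relaxation, put
\begin{equation}\label{eq:delta}
 \alpha_i=\frac1m\cdot\frac{y_i}{1+\exp(y_iA_ix^*)},\quad i\in[m],
 \qquad
 \delta_j=\frac14(\alpha'A^j)^2,\quad j\in[n].
\end{equation}
The gradient $g=\nabla\Ls(x^*)$ equals $-A'\alpha$, so $\delta_j=g_j^2/4$.

\begin{prop}[Screening rule for (REG)]\label{prop:reg}
Compute $\delta$ from any optimal solution of \eqref{eq:cr}, and let
$\bar\eta_R\ge\eta_R$. For every optimal solution $(x,z)$ of \eqref{eq:mipr} and
every $j\in[n]$,
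\[
 z_j=\begin{cases}
  0,&\text{if }\ \eta_{CR}+\mu-\gamma\delta_j>\bar\eta_R,\\
  1,&\text{if }\ \eta_{CR}-\mu+\gamma\delta_j>\bar\eta_R.
 \end{cases}
\]
\end{prop}

\begin{prop}[Screening rule for (CARD)]\label{prop:card}
Compute $\delta$ from any optimal solution of \eqref{eq:cc}, sort its entries as
$\delta_{[1]}\ge\dots\ge\delta_{[n]}$, set $\delta_{[n+1]}=0$, and let
$\bar\eta_C\ge\eta_C$. For every optimal solution $(x,z)$ of \eqref{eq:mipc} and
every $j\in[n]$,
\[
 z_j=\begin{cases}
  0,&\text{if }\ \delta_j\le\delta_{[k+1]}\ \text{ and }\
      \eta_{CC}-\gamma(\delta_j-\delta_{[k]})>\bar\eta_C,\\
  1,&\text{if }\ \delta_j\ge\delta_{[k]}\ \text{ and }\
      \eta_{CC}+\gamma(\delta_j-\delta_{[k+1]})>\bar\eta_C.
 \end{cases}
\]
\end{prop}

The arXiv version of \citet{da} averages the loss, as we do, but defines
$\alpha$ without the factor $1/m$. Read literally, both statements are then
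false (Section~\ref{sec:ex}). The factor must appear in both $\Ls$ and $\alpha$
or in neither. The proofs below cover both conventions, because they use only
that $\Ls$ is convex and differentiable and that $\delta_j=g_j^2/4$.

\subsection{Derivation of Proposition~\ref{prop:reg}}\label{sec:d1}

Let $T$ be the tangent plane of $F$ at $w^*$:
\[
 T(w)=F(w^*)+\nabla F(w^*)'(w-w^*)
     =\text{constant}+\sum_{j=1}^n\Bigl(g_jx_j+\frac{t_j}{\gamma}+\mu z_j\Bigr).
\]
For every $w$ feasible for the relaxation,
\begin{equation}\label{eq:tangent}
 F(w^*)\le T(w)\le F(w).
\end{equation}
The right inequality is the convexity of $F$. The left one holds because the
segment from the minimizer $w^*$ to $w$ is feasible, so the derivative of $F$ at
$w^*$ along it is nonnegative.

An unselected feature contributes $0$ to the sum in $T$. A selected feature $j$
with triple $(u,u^2,1)$ contributes
\begin{equation}\label{eq:square}
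 g_ju+\frac{u^2}{\gamma}+\mu
 =\mu-\gamma\delta_j+\frac1\gamma\Bigl(u+\frac{\gamma g_j}{2}\Bigr)^2 .
\end{equation}
This gives the effect of two moves.
\begin{itemize}
 \item \emph{Drop} a selected feature $j$ by setting its triple to $(0,0,0)$.
 The change in $T$ is at most $\gamma\delta_j-\mu$.
 \item \emph{Add} an unselected feature $j$ by setting its triple to $(u,u^2,1)$
 with $u=-\gamma g_j/2$. The change in $T$ is $\mu-\gamma\delta_j$.
\end{itemize}
Both moves keep the point in $W$.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Let $w$ be optimal for \eqref{eq:mipr}. By \eqref{eq:tangent}, we have
$T(w)\le F(w)\le\bar\eta_R$, while $T\ge\eta_{CR}$ after any move. If $z_j=1$,
dropping $j$ gives $\eta_{CR}\le\bar\eta_R+\gamma\delta_j-\mu$, so the condition
for $z_j=0$ fails. If $z_j=0$, adding $j$ gives
$\eta_{CR}\le\bar\eta_R+\mu-\gamma\delta_j$, so the condition for $z_j=1$ fails.
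\end{proof}

\subsection{Derivation of Proposition~\ref{prop:card}}

Now $\mu=0$ and $w^*$ solves \eqref{eq:cc}. Inequality \eqref{eq:tangent} and
the two moves are as in Section~\ref{sec:d1}. We only have to end with at most
$k$ selected features.

\begin{proof}[Proof of Proposition~\ref{prop:card}]
Let $w$ be optimal for \eqref{eq:mipc}. By \eqref{eq:tangent}, we have
$T(w)\le\bar\eta_C$, while $T\ge\eta_{CC}$ after any sequence of moves that ends
with at most $k$ selected features.

If $z_j=1$, drop $j$. Fewer than $k$ features remain selected, so some
unselected feature $i$, possibly $j$, has $\delta_i\ge\delta_{[k]}$. Adding $i$
gives $\eta_{CC}\le\bar\eta_C+\gamma\delta_j-\gamma\delta_{[k]}$, so the
condition for $z_j=0$ fails.

If $z_j=0$, add $j$. If $k+1$ features are now selected, one of them, possibly
$j$, has $\delta_i\le\delta_{[k+1]}$; drop it. Since $\delta_{[k+1]}\ge0$, with
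or without this drop we get
$\eta_{CC}\le\bar\eta_C-\gamma\delta_j+\gamma\delta_{[k+1]}$, so the condition
for $z_j=1$ fails.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

Omitting $1/m$ from \eqref{eq:delta} replaces $\delta$ by $m^2\delta$. Two
instances, both checkable by hand, show that the rules are then unsafe for the
averaged loss. All labels equal $1$ in both.

\subsection{An Instance of (REG)}

Take $m=2$, $n=1$, $A=(1,1)'$, $\gamma=1$ and $\mu=1/8$. Then
$\Ls(x)=\log(1+e^{-x})\ge\log2-x/2$. On $W$ we have
$x/2\le\sqrt{tz}/2\le t+z/16$, and hence $F(w)\ge\log2+z/16$. Thus $x=z=0$ in
every optimal solution of \eqref{eq:mipr} and of \eqref{eq:cr}, and we may take
$\bar\eta_R=\eta_R=\eta_{CR}=\log2$. Formula \eqref{eq:delta} gives
$\delta_1=1/16<\mu$, and Proposition~\ref{prop:reg} correctly fixes $z_1=0$. The
value $m^2\delta_1=1/4>\mu$ would fix $z_1=1$.

\subsection{An Instance of (CARD)}

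Take $n=3$, $k=1$ and $\gamma=100$, and let $A$ consist of $m/2$ copies of each
of the rows $(3,0,1)$ and $(0,3,1)$, with $m$ even. A feasible solution of
\eqref{eq:mipc} with $z_3=0$ has $A_ix=0$ for at least half of the observations,
so its value is at least $\frac12\log2>0.34$. The point $x=(0,0,2)$ has value
$\log(1+e^{-2})+0.04<0.18$. Hence $z_3=1$ in every optimal solution.

The function $\Ls$ does not depend on $m$, so we may use the same $x^*$,
$\delta$, $\eta_{CC}$ and $\bar\eta_C=\eta_C$ for all even $m$. The gradient has
the form $g=-(3a,3b,a+b)$ with $a,b>0$. Since $a+b<3\max\{a,b\}$, we have
$\delta_3<\delta_{[1]}$, and therefore $\delta_3\le\delta_{[2]}$. For large $m$,
\[
 \eta_{CC}-\gamma m^2(\delta_3-\delta_{[1]})>\bar\eta_C,
\]
so the rule with $m^2\delta$ in place of $\delta$ would fix $z_3=0$.

\section{Conclusion}\label{sec:conc}

The screening rules of \citet{da}, consistently normalized, follow from the
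tangent inequality \eqref{eq:tangent} and the identity \eqref{eq:square}. The
argument holds for every optimal solution of the relaxation and of the integer
problem, with or without ties in $\delta$. It never uses the conditions
$\delta_j\le\delta_{[k+1]}$ and $\delta_j\ge\delta_{[k]}$ in
Proposition~\ref{prop:card}, which are therefore redundant. It also applies
unchanged to any differentiable convex loss on $\R^n$. For
$\Ls(x)=\|y-Ax\|_2^2$ it gives $\delta_j=\bigl((y-Ax^*)'A^j\bigr)^2$ and proves
the rules of \citet{ag}.

\end{document}
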